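# UNIFORM FORGETTING AND EXPONENTIALLY LONG WORST-CASE MEMORY OF THE BAYES FILTER IN THE SPACE OF SPD MATRICES

Claude

*Autonomous unpublished manuscript*

**Keywords:** Filter stability; Riemannian geometry; Symmetric positive definite matrices; Generalized normal distribution; Moving window approximation

We study how fast the exact Bayes filter forgets its initial state in the model of Cheng and Vemuri on $P_n$, the space of real $n\times n$ symmetric positive definite (SPD) matrices. The state and observation noises are generalized normal, with parameters $\omega^2$ and $\varphi^2$. We prove that in every dimension and at every noise level the filter forgets exponentially fast in total variation, with constants that do not depend on the observations. When $n\varphi^2<4$, the rate lies between two explicit Kalman rates. However, for every $\omega$ and every sufficiently large fixed $\varphi$, the worst-case rate over observation sequences is exponentially small in $n$. The worst-case forgetting time then lies between $e^{cn}$ and $e^{Cn^3}$ for large $n$, although the posterior mode always forgets at least as fast as the Kalman filter.

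## 1. Introduction

Covariance descriptors and diffusion tensors take values in $P_n$, and tracking them calls for a filter that respects the geometry of this space. Cheng and Vemuri [6] introduced the natural analogue of the linear Gaussian model, with squared $GL$-invariant distances in place of squared norms. Their intrinsic recursive filter tracks the posterior mode over a short moving window. They left the intrinsic extension of the Kalman filter open, and warned that the errors of an approximate filter may build up over time.

Behind both the window and this warning lies the question of whether the exact posterior forgets its past. For the Euclidean random walk model, the Kalman filter does so in three strong senses. It forgets exponentially fast at every noise level, its rate does not depend on the data, and its rate does not depend on the dimension.

Existing theory does not decide which of these properties survive on $P_n$. Bounds that are uniform in the data are classical for uniformly mixing transition kernels [1, 7], but a random walk on $P_n$ is transient. For non-ergodic signals in Euclidean space, exponential stability was proved for small observation noise in [5], and stability without a rate in [19]. The local Doeblin method [9, 10, 14] applies to non-compact spaces, with bounds that depend on the observations.

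Dimension-free bounds for arbitrary data are known for linear Gaussian signals with log-concave likelihoods [20]. They rest on the preservation of log-concavity under Euclidean integration. In the other direction, stability can fail for filters with infinitely many components [16], and convex domains in hyperbolic space can have an arbitrarily small fundamental gap [3].

In this paper we show that the first two properties hold on $P_n$ and that the third fails. For the positive result we expand the posterior around its mode. Non-positive curvature then bounds the interaction between consecutive states, however far apart the observations are. For the negative result we show that distant observations can confine the posterior to a prescribed sequence of totally geodesic submanifolds. On these we build a double well, even though the energy is strongly geodesically convex.

Section 2 describes the model and Section 3 states the main results. Section 4 constructs the observations with long memory, and Section 5 concludes. The proofs are in the appendices.

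## 2. The Dynamic Model on $P_n$

### 2.1. Riemannian Geometry on $P_n$

The group $GL(n)$ acts by $X\mapsto gXg^t$. It preserves the distance $d(X,Y)^2=\operatorname{tr}\log^2(X^{-1}Y)$ and the volume $[dX]$. Convexity always means geodesic convexity. Put
$$N=n(n+1)/2,\qquad \kappa^2=(n^3-n)/12 .$$
We use the following standard facts [4, 12, 17, 18].

**(G1)** The function $d^2$ is jointly convex. The function $\frac12d^2(\cdot,Y)$ is 1-strongly convex, with gradient $-\mathrm{Log}_XY$ at $X$.

**(G2)** The map $\mathrm{Log}_X$ is 1-Lipschitz. Hence $\frac12d^2(\cdot,Y)-\frac12d^2(\cdot,Y')$ is $d(Y,Y')$-Lipschitz. This is Reshetnyak's quadrilateral inequality.

**(G3)** In geodesic polar coordinates, along a unit direction with eigenvalues $v_i$, the volume density is
$$r^{N-1}\prod_{i<j}\frac{\sinh(r(v_i-v_j)/2)}{r(v_i-v_j)/2}.$$
The logarithmic derivative of the product is at most $\sum_{i<j}|v_i-v_j|/2\le\kappa$.

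**(G4)** The Ricci curvature is at least $-n/4$. Also, $P_n$ is the Riemannian product of a line, with coordinate $n^{-1/2}\log\det X$, and the space of SPD matrices of determinant one.

We also need Busemann functions. Let $H$ be symmetric with distinct eigenvalues $h_1>\dots>h_s$, and write matrices in blocks along its eigenspaces. Each $X\in P_n$ factors uniquely as $X=UDU^t$, with $U$ block upper unipotent and $D=D_H(X)$ block diagonal. Define
$$\beta_H(X)=-\operatorname{tr}(H\log D_H(X))=-h_1\log\det X+\sum_{j\ge2}(h_{j-1}-h_j)\log\det X_{\ge j},\tag{2.1}$$
where $X_{\ge j}$ is the compression of $X$ to blocks $j,\dots,s$. The next lemma is essentially classical and is proved in Appendix C.

**Lemma 2.1.** *As $\rho\to\infty$, uniformly for $X,X'$ in compact sets,*
$$\tfrac12d^2(X,e^{\rho H/2}X'e^{\rho H/2})=\tfrac12\rho^2\operatorname{tr}H^2+\rho\big(\beta_H(X)+\beta_{-H}(X')\big)+\tfrac12d^2(D_H(X),D_{-H}(X'))+o(1).\tag{2.2}$$
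*The function $\beta_H$ is convex and Lipschitz, and for symmetric $V$,*
$$\beta_H(e^{\tau V})=-\tau\operatorname{tr}(HV)+\tfrac{\tau^2}2\sum_{i<j}(h_i-h_j)\|V_{ij}\|_F^2+O(\tau^3).\tag{2.3}$$
*If $g$ commutes with $H$, then $\beta_H(gXg^t)=\beta_H(X)-\operatorname{tr}(H\log gg^t)$.*

### 2.2. The Probabilistic Model and the Bayes Filter

The model of [6] has the following densities with respect to $[dX]$:
$$p(X_k|X_{k-1})\propto e^{-d^2(X_k,\,gX_{k-1}g^t)/2\omega^2},\qquad p(Y_k|X_k)\propto e^{-d^2(Y_k,\,hX_kh^t)/2\varphi^2}.$$
Here $g,h\in GL(n)$, and the normalizing factors are constant by invariance. Acting on $X_k$ by $g^{-k}$ and on $Y_k$ by $g^{-k}h^{-1}$ reduces the model to $g=h=I$, which we assume from now on. We write
$$a=\varphi^{-2},\qquad b=\omega^{-2}.$$

Given $X_0=x$ and $Y_1,\dots,Y_T$, the posterior density of the path $(X_1,\dots,X_T)$ is proportional to $e^{-E}$, where
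$$E=\frac b2\sum_{k=1}^Td^2(X_{k-1},X_k)+\frac a2\sum_{k=1}^Td^2(X_k,Y_k).\tag{2.4}$$
By (G1), $E$ is $a$-strongly convex. Its minimizer $(M_1,\dots,M_T)$ is the *mode*. The posterior law $\pi_T^x$ of $X_T$ is the *filter*.

### 2.3. The Forgetting Rate

Let $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. Define
$$\Delta_T=\sup_{Y_1,\dots,Y_T}\ \sup_{d(x,x')\le1}\|\pi_T^x-\pi_T^{x'}\|,\qquad \gamma(n,\omega,\varphi)=\liminf_{T\to\infty}\Big(-\frac1T\log\Delta_T\Big).$$
Thus $1/\gamma$ is the worst-case forgetting time. Subdividing a geodesic gives, for all $x,x'$,
$$\|\pi_T^x-\pi_T^{x'}\|\le(1+d(x,x'))\,\Delta_T.\tag{2.5}$$

## 3. Stability of the Bayes Filter on $P_n$

### 3.1. Forgetting at Every Noise Level

Our first theorem needs no condition on the noise or on the data. It is proved, with its corollary, in Appendix A.

**Theorem 3.1.** *Let $n\ge1$ and $\omega,\varphi>0$. Set*
$$K=e^{2\kappa^2/a}(4+8b/a)^{N/2},\qquad r_*^2=1+16(1+4\log K)/a,\qquad \eta=e^{-4br_*^2}.$$
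*Then for all $T\ge1$,*
$$\Delta_T\le e^{b-T}+e^{-\eta T/2}.$$
*In particular $\gamma(n,\omega,\varphi)\ge e^{-Cn^3}$, where $C$ depends only on $\omega$ and $\varphi$.*

It follows that a moving window approximates the whole posterior, with an error that does not accumulate. For $1\le W<T$, let $\pi^z_{T,W}$ be the filter that starts from $X_{T-W}=z$ and uses only the last $W$ observations.

**Corollary 3.2.** *For all data and all $z\in P_n$,*
$$\|\pi_T^x-\pi^z_{T,W}\|\le\big(1+\mathbb E[d(X_{T-W},z)\mid Y_1,\dots,Y_T]\big)\Delta_W .$$
*If the data are drawn from the model and $z=Y_{T-W}$, the expected error is at most $(1+\mathbb E\,d(X_1,Y_1))\Delta_W$, uniformly in $T$.*

### 3.2. Dependence on the Dimension

Put $\gamma_0(s)=\operatorname{arccosh}(1+s\omega^2/2)$. In the Euclidean random walk model, the Kalman filter has rate $\gamma_0(a)$ in every dimension. The following comparison is proved in Appendix B.

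**Theorem 3.3.**

1. *For all $n,\omega,\varphi$, we have $\gamma(n,\omega,\varphi)\le\gamma_0(a)$.*
2. *If $n\varphi^2<4$, then $\Delta_T\le\omega^{-1}e^{-(T-1)\gamma_0(a-n/4)}$.*
3. *For all $n,\omega,\varphi$ and all data, the modes started from $x$ and $x'$ satisfy $d(M_T,M_T')\le2e^{-T\gamma_0(a)}d(x,x')$.*

Parts 2 and 3 might suggest that the exponential dependence on $n$ in Theorem 3.1 comes only from the proof. Our second main result, proved in Appendix F, shows that some exponential dependence is unavoidable.

**Theorem 3.4.** *For every $\omega>0$ there is $\varphi_0$ with the following property. For every $\varphi\ge\varphi_0$ there are $c,C>0$ such that*
$$\gamma(n,\omega,\varphi)\le Ce^{-cn}\qquad\text{for all }n.$$

## 4. Observation Sequences with Long Memory

### 4.1. Confining the Posterior to Submanifolds

For symmetric $H,H'$, let $S(H,H')$ be the set of matrices in $P_n$ that commute with both. It is a complete totally geodesic submanifold.

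Fix symmetric matrices $H_1,\dots,H_T$, and put
$$H_{T+1}=0,\qquad B_k=H_k-H_{k+1},\qquad S_k=S(H_k,H_{k+1}).$$
Fix also $Z_k\in P_n$ commuting with $B_k$. For $R>0$ define
$$A_0=I,\qquad A_k=A_{k-1}e^{R\omega^2H_k/2},\qquad Y_k=A_k\,e^{R\varphi^2B_k}Z_k\,A_k^t .\tag{4.1}$$
One may think of $RH_k$ as a tension in the link from time $k-1$ to time $k$. The observation $Y_k$ balances the two tensions that meet at $X_k$. The next theorem is proved in Appendix C.

**Theorem 4.1.** *Let $x$ commute with $H_1$, and take the data (4.1). As $R\to\infty$, the posterior law of $(\tilde X_k)_{k\le T}$, where $\tilde X_k=A_k^{-1}X_kA_k^{-t}$, converges weakly to a law on $S_1\times\dots\times S_T$. The density of the limit, with respect to the Riemannian volume of this product, is proportional to*
$$\exp\Big(-\frac b2\sum_kd^2(\tilde X_{k-1},\tilde X_k)-\frac a2\sum_kd^2(\tilde X_k,Z_k)\Big),\qquad\tilde X_0=x.\tag{4.2}$$

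### 4.2. Splitting and Merging the State

Let $n=18m$, and write $\mathbb R^n=\bigoplus_{l=1}^{2m}\mathbb R^3\otimes\mathbb R^3$. For $y=(y_1,y_2)\in\mathbb R^2$ put
$$\bar y=(y_2,y_1),\qquad\Sigma_y=\operatorname{diag}(e^{y_1},e^{y_1},e^{y_2}),\qquad\Lambda(y)=\bigoplus_{l\le m}(\Sigma_y\otimes I_3)\ \oplus\ \bigoplus_{l>m}(\Sigma_{\bar y}\otimes I_3).$$
Then $\Lambda(y)$ acts as $e^{y_i}$ on a fixed subspace $E_i$ of dimension $9m$, for $i=1,2$.

With $\mathbf 1=(1,1,1)^t$ and $D_l=10l\,I_3+\operatorname{diag}(1,2,3)$, let
$$H=\bigoplus_lI_3\otimes D_l,\qquad H'=\bigoplus_lI_3\otimes(D_l+\mathbf 1\mathbf 1^t).$$
The following is proved in Appendix D.

**Lemma 4.2.** *We have $S(H,H')=\{\bigoplus_lX^{(l)}\otimes I_3:X^{(l)}\in P_3\}$. There is an orthogonal matrix $O$ preserving $E_1$ and $E_2$ such that $S(H',OHO^t)=\Lambda(\mathbb R^2)$.*

We use a period of $2L$ steps. For $k=2Lj+i$ with $j\ge0$ and $1\le i\le2L$, take
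$$H_k=O^jHO^{-j}\quad(i\text{ odd}),\qquad H_k=O^jH'O^{-j}\quad(i\text{ even}).\tag{4.3}$$
In the limit (4.2), the state has the form $\Lambda(y)$ at multiples of $2L$. Between these times it splits into $2m$ conditionally independent paths in $P_3$.

The matrices $Z_k$ depend on two parameters $u,\varepsilon>0$. Define $3\times2$ matrices $C_1,C_2$ by
$$z^tC_1=(\sqrt u\,z_3+z_1,\ z_2),\qquad z^tC_2=(z_2,\ \sqrt u\,z_3-z_1),$$
and put $\Phi(X)=\det(C_1^tXC_1+C_2^tXC_2)$. This function is nondecreasing in the positive semidefinite order, and
$$\Phi(zz^t)=(uz_3^2-z_1^2-z_2^2)^2.\tag{4.4}$$
Let $\Pi$ be the orthogonal projector of $\mathbb R^6$ onto the column space of $\binom{C_1}{C_2}$. The matrix $G=\frac13I_6-\Pi$ is traceless, and by (2.1),
$$\psi(X):=\beta_G(X\oplus X)=\log\Phi(X)-\tfrac23\log\det X+\text{const}.$$

Split each $\mathbb R^3\otimes\mathbb R^3$ as $(\mathbb R^3\otimes\mathbf 1^\perp)\oplus(\mathbb R^3\otimes\mathbf 1)$, so that $X\otimes I_3$ becomes $(X\oplus X)\oplus X$. Let $Z$ act on each of the $2m$ summands as $e^{\varepsilon\varphi^2G}\oplus I_3$. It commutes with $H-H'$. We take $Z_k=O^jZO^{-j}$ when $k=2Lj+L<T$, and $Z_k=I$ otherwise.

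### 4.3. The Effective Double Well

Each path in $P_3$ has link weights $e^{-3bd^2(X,X')/2}$ and site weights $e^{-3ad^2(X,I)/2}$. The exception is the middle site, whose weight, up to a constant, is
$$w_\varphi(X)=\exp\Big(-\frac a2\big[d^2(X\oplus X,e^{\varepsilon\varphi^2G})-\varepsilon^2\varphi^4\operatorname{tr}G^2+d^2(X,I)\big]\Big).$$
Let $q_\varphi(\Sigma,X)$ be the weight of an $L$-step path from $\Sigma$ to $X$, integrated over its $L-1$ interior sites and with no site weights at its ends. Define
$$F_0(y,y')=\int_{P_3}q_\varphi(\Sigma_y,X)\,w_\varphi(X)\,q_\varphi(\Sigma_{y'},X)\,[dX],$$
$$F(y,y')=e^{-9a(|y|^2+|y'|^2)/4}\,F_0(y,y')\,F_0(\bar y,\bar y').$$

One period from $\Lambda(y)$ to $\Lambda(y')$ has total weight $F(y,y')^m$, when the site weight at each end is shared equally between adjacent periods. The kernel $F$ does not depend on $m$. It is continuous, positive, symmetric and positive semidefinite, and $F(\bar y,\bar y')=F(y,y')$. The next lemma, proved in Appendix E, shows that its maxima can break this last symmetry.

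**Lemma 4.3.** *For every $\omega>0$ there are $u,L,\varepsilon,\varphi_0$ such that the following hold for each $\varphi\ge\varphi_0$, with some $c,C>0$:*

1. $F(y,y)\le Ce^{-c|y|^2}$ *and* $F(y,y')\le\sqrt{F(y,y)F(y',y')}\;e^{-c|y-y'|^2}$;
2. $\max_{y_1=y_2}F(y,y)<\max_yF(y,y)$.

Thus the dimension acts as an inverse temperature, and a change in the sign of $y_2-y_1$ is exponentially rare.

## 5. Discussion and Conclusion

The Bayes filter on $P_n$ shares two of the Kalman filter's stability properties. It forgets exponentially fast at every noise level, and it does so uniformly in the data. For fixed $n,\omega,\varphi$ and data drawn from the model, a window of length $O(\log(1/\delta))$ therefore gives expected error $\delta$ at all times. The proof uses only (G1), (G2) and a radial volume bound as in (G3), so it applies to every symmetric space of non-compact type.

The third property fails at large observation noise. There, tracking the mode and tracking the distribution are very different problems. The forgetting time of the mode is bounded independently of $n$, while that of the distribution is exponential in $n$ in the worst case.

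Several questions remain open. We do not close the gap between $e^{cn}$ and $e^{Cn^3}$, or determine the behavior for $4/n\le\varphi^2<\varphi_0^2$. Also, the data in Theorem 3.4 depend on the horizon and have very large increments. The theorem does not assert slow forgetting for data drawn from the model.

## Appendix A. Proof of Theorem 3.1 and Corollary 3.2

Fix the data and $x,x'$ with $d(x,x')\le1$. Let $(M_k)$ be the mode for the initial state $x$, and put $M_0=x$ and $r_k=d(X_k,M_k)$.

**Step 1: expansion around the mode.** Define
$$U_k(X)=\tfrac b2d^2(M_{k-1},X)+\tfrac b2d^2(X,M_{k+1})+\tfrac a2d^2(X,Y_k),$$
omitting the middle term for $k=T$. Then $U_k$ is minimized at $M_k$. It is $\lambda_k$-strongly convex, where $\lambda_k=2b+a$ for $k<T$ and $\lambda_T=b+a$.

Let $\nu_k$ be the probability measure proportional to $e^{-U_k}[dX]$, and let
$$c_k=-\tfrac b2\big[d^2(X_{k-1},X_k)-d^2(X_{k-1},M_k)-d^2(M_{k-1},X_k)+d^2(M_{k-1},M_k)\big].$$
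For either initial state, the posterior is proportional to $e^{\sum c_k}\prod\nu_k(dX_k)$. By (G2),
$$|c_k|\le b\,r_{k-1}r_k\le\tfrac b2(r_{k-1}^2+r_k^2).\tag{A.1}$$

**Step 2: a moment bound.** Along each ray from $M_k$ we have $\partial_rU_k\ge\lambda_kr$. By (G3), the conditional density of $r_k$ under $\nu_k$, given the direction, is a nonincreasing multiple of $r^{N-1}e^{\kappa r-\lambda_kr^2/2}$. It is therefore stochastically dominated by the law with density proportional to that function. Using $\kappa r\le ar^2/8+2\kappa^2/a$, we get
$$\int e^{(\lambda_k-a/2)r_k^2/2}\,d\nu_k\le\frac{\int_0^\infty r^{N-1}e^{\kappa r-ar^2/4}\,dr}{\int_0^\infty r^{N-1}e^{-\lambda_kr^2/2}\,dr}\le K .$$
Together with (A.1) and $r_0\le1$, this gives
$$\int\exp\Big(\sum_{k=1}^T|c_k|+\frac a4\sum_{k=1}^Tr_k^2\Big)\prod d\nu_k\le e^{b/2}K^T.$$
By Jensen's inequality, the normalizing constant $\int e^{\sum c_k}\prod d\nu_k$ is then at least $e^{-b/2}K^{-T}$. So under either posterior,
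$$\mathbb E\exp\Big(\frac a4\sum_{k=1}^Tr_k^2\Big)\le e^{b}K^{2T}.\tag{A.2}$$
For the initial state $x$ we have $r_0=0$, and the factor $e^b$ is absent.

**Step 3: exchanging two copies.** This step follows the method of [9, 14]. Let $(X_k)$ and $(X_k')$ be independent posterior paths from $x$ and $x'$. Call time $k$ *good* if $r_k,r_k'\le r_*$. Time $0$ is good. Call link $k$ good if times $k-1$ and $k$ are both good.

Write $Q_k=e^{c_k+c_k'}=Q_k^0+Q_k^1$, where $Q_k^0$ equals $e^{-2br_*^2}$ on a good link and $0$ otherwise. By (A.1), $0\le Q_k^1\le(1-\eta)Q_k$ on a good link. Now
$$Q_1\cdots Q_T=Q_1^1\cdots Q_T^1+\sum_{j=1}^TQ_1^1\cdots Q_{j-1}^1\,Q_j^0\,Q_{j+1}\cdots Q_T .$$

Multiply by $f(X_T)-f(X_T')$, where $0\le f\le1$, and integrate against $\prod\nu_k\otimes\nu_k$. Exchanging $X_k$ with $X_k'$ for all $k\ge j$ preserves this measure and the $j$-th summand, and it reverses the sign of $f(X_T)-f(X_T')$. Every summand therefore contributes zero, and only the first product remains. Hence
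$$\|\pi_T^x-\pi_T^{x'}\|\le\mathbb E\,(1-\eta)^{\#\{\text{good links}\}}.$$

By (A.2) and Markov's inequality, the probability that at least $T/4$ times are bad is at most
$$e^bK^{4T}e^{-ar_*^2T/16}\le e^{b-T}.$$
Otherwise at least $T/2$ links are good. This proves the bound on $\Delta_T$. The bound on $\gamma$ follows because $\log K=O(n^3)$. ∎

**Proof of Corollary 3.2.** By the Markov property, $\pi_T^x$ is the mixture of the laws $\pi_{T,W}^{z'}$, with $z'$ distributed as $X_{T-W}$ given $Y_1,\dots,Y_T$. Apply (2.5) to each component. Taking expectations over the data gives the second claim. ∎

## Appendix B. Proof of Theorem 3.3

For $s>0$ consider the system
$$(2b+s)e_k=b(e_{k-1}+e_{k+1})\quad(1\le k<T),\qquad(b+s)e_T=be_{T-1}.\tag{B.1}$$
Its solution is
$$e_k=e_0\,\frac{\cosh((T+\frac12-k)\gamma_0(s))}{\cosh((T+\frac12)\gamma_0(s))}\le2e_0e^{-k\gamma_0(s)}\qquad(e_0\ge0).$$
By the discrete maximum principle, this solution bounds every sequence with the same $e_0$ that satisfies (B.1) with "$\le$" in place of "$=$".

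*Part 1.* By (G4), the coordinate $n^{-1/2}\log\det X_k$ follows a scalar Gaussian model. Take $x'=e^{1/\sqrt n}x$. The differences of the two posterior means solve (B.1) with $s=a$ and $e_0=1$. At time $T$ the two variances are equal and at most $1/a$. Hence $\Delta_T\ge ce^{-T\gamma_0(a)}$.

*Part 2.* We use Dobrushin's comparison argument [8]. Let $s=a-n/4>0$. By (G4) and the Bakry–Émery criterion [2], the conditional law of $X_k$ given its neighbors satisfies
$$\operatorname{Var}f\le\lambda^{-1}\,\mathbb E|\nabla f|^2,$$
with $\lambda=2b+s$ for $k<T$ and $\lambda=b+s$ for $k=T$.

By (G2), moving the neighbors by a total distance $\delta$ changes the conditional potential by a $b\delta$-Lipschitz function $V$. The same variance inequality holds along the linear interpolation of the two potentials, and the derivative of $\mathbb Ef$ along it is $-\operatorname{Cov}(f,V)$. The conditional law therefore moves by at most $b\delta/\lambda$ in the Wasserstein distance $W_1$, and by at most $b\delta/(2\sqrt\lambda)$ in total variation.

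Choose a coupling of the two path posteriors that minimizes $\sum_ke_k$, where $e_k=\mathbb E\,d(X_k,X_k')$. Resampling site $k$ with an optimal conditional coupling gives another coupling, so it cannot lower $e_k$. Hence (B.1) holds with "$\le$", and
$$\|\pi_T^x-\pi_T^{x'}\|\le\tfrac12\sqrt b\;e_{T-1}\le\omega^{-1}e^{-(T-1)\gamma_0(s)}d(x,x').$$

*Part 3.* If two $\lambda$-strongly convex functions differ by an $\ell$-Lipschitz function, their minimizers are within distance $\ell/\lambda$. Apply this to the functions $U_k$ of the two modes. It shows that $e_k=d(M_k,M_k')$ satisfies (B.1) with "$\le$" and $s=a$. ∎

## Appendix C. Proof of Lemma 2.1 and Theorem 4.1

**Proof of Lemma 2.1.** Put $A=e^{\rho H/2}$. Write $X=UDU^t$ and $X'=U'D'U'^t$, where $U$ is block upper unipotent and $U'$ is block lower unipotent. Then $D=D_H(X)$ and $D'=D_{-H}(X')$.

Both $\ell=AU'A^{-1}$ and $v=A^{-1}UA$ equal $I+O(e^{-c\rho})$. By invariance and the triangle inequality,
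$$d(X,AX'A)=d(\ell^{-1}X\ell^{-t},AD'A)=d(X,AD'A)+O(e^{-c\rho}),$$
$$d(X,AD'A)=d(D,Av^{-1}D'v^{-t}A)=d(D,AD'A)+O(e^{-c\rho}).$$
These distances are $O(\rho)$, so their squares differ by $o(1)$. Computing block by block,
$$d^2(D,AD'A)=\rho^2\operatorname{tr}H^2+2\rho\operatorname{tr}\big(H(\log D'-\log D)\big)+d^2(D,D').$$
This proves (2.2).

Taking $X'=I$ shows that $\beta_H$ is the limit of $(d^2(\cdot,e^{\rho H})-\rho^2\operatorname{tr}H^2)/2\rho$. It is therefore convex and $\|H\|_F$-Lipschitz. Formula (2.3) follows from (2.1) and
$$\log\det(e^{\tau V})_{\ge j}=\tau\operatorname{tr}V_{\ge j}+\tfrac{\tau^2}2\|V_{<j,\ge j}\|_F^2+O(\tau^3).$$
The last claim follows from $D_H(gXg^t)=gD_H(X)g^t$. ∎

**Proof of Theorem 4.1.** Apply (2.2) to each term of (2.4). Locally uniformly in $\tilde X$,
$$E=\text{const}(R,x)+R\sum_k\Psi_k(\tilde X_k)+Q(\tilde X)+o(1),\qquad\Psi_k=\beta_{-H_k}+\beta_{H_{k+1}}+\beta_{B_k}.\tag{C.1}$$
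Here $Q$ is continuous, and $e^{-Q}$ equals (4.2) on $\prod S_k$. Balanced sums of Busemann functions such as $\Psi_k$ are studied in [13].

*The zero set of $\Psi_k$.* Let $\mathcal G_k$ be the group of invertible matrices commuting with $H_k$ and $H_{k+1}$. It acts transitively on $S_k$. Since $-H_k+H_{k+1}+B_k=0$, Lemma 2.1 shows that $\Psi_k$ is $\mathcal G_k$-invariant and has zero gradient at $I$. It is convex, so $\Psi_k\ge0$, with equality on $S_k$.

Conversely, suppose $\Psi_k(e^V)=0$. Convexity gives $\Psi_k(e^{\tau V})=0$ for $0\le\tau\le1$. By (2.3), $V$ then commutes with $H_k$ and $H_{k+1}$. So the zero set is exactly $S_k$.

*Local convergence.* Restrict $e^{-R\Psi_k}[dX]$ to $\{d(X,S_k)\le1\}$, and push it forward by the nearest point projection onto $S_k$. The result is a $\mathcal G_k$-invariant Radon measure, so it equals $z_{k,R}\operatorname{vol}_{S_k}$ for some $z_{k,R}>0$.

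By continuity of $\Psi_k$, for every $\delta>0$ we have $z_{k,R}\ge c_\delta e^{-\delta R}$. On a compact set disjoint from $S_k$, the function $\Psi_k$ has a positive minimum, so the mass of that set is $o(z_{k,R})$. It follows that
$$z_{k,R}^{-1}\,e^{-R\Psi_k}[dX]\to\operatorname{vol}_{S_k}$$
against continuous functions of compact support. By (C.1), a constant multiple of the posterior converges in the same sense to the measure (4.2).

*Tightness.* By (G1), the gradient of $E$ with respect to $\tilde X_k$ at $(I,\dots,I)$ is
$$R(H_k-H_{k+1}-B_k)-a\log Z_k=-a\log Z_k,$$
with the additional term $-b\log x$ when $k=1$. This does not depend on $R$. By strong convexity, the mode stays bounded in the coordinates $\tilde X$. The bound (A.2) is uniform in the data, so the posteriors are tight. Tightness and local convergence give weak convergence. ∎

## Appendix D. Proof of Lemma 4.2

The $6m$ diagonal entries of the matrices $D_l$ are distinct. A matrix commuting with $H$ is therefore block diagonal, with three $3\times3$ blocks for each $l$. It commutes with $H'-H$ exactly when these three blocks agree. This proves the first claim.

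Each $D_l+\mathbf 1\mathbf 1^t$ has three distinct eigenvalues in $[10l+1,10l+6]$, by strict interlacing. Both $H$ and $H'$ preserve $E_1$ and $E_2$. On $E_1$, their eigenvalues are double for $l\le m$ and simple for $l>m$. On $E_2$ the multiplicities are reversed.

Fix a simple eigenvector $e$ of $H'|_{E_1}$. A generic plane in $E_1$ projects onto every eigenspace of $H'|_{E_1}$. Take an orthonormal basis $w_1,w_2$ of such a plane, with neither vector orthogonal to $e$. Choose $O|_{E_1}$ to map two simple eigenvectors of $H|_{E_1}$ to $w_1$ and $w_2$.

Suppose $E_1=W\oplus W^\perp$ with $W$ invariant under $H'$ and $OHO^t$. Each of $e,w_1,w_2$ is a simple eigenvector of one of these operators on $E_1$, so it lies in $W$ or in $W^\perp$. Say $e\in W$. Then $w_1,w_2\in W$. So $W$ contains their projections onto all eigenspaces of $H'|_{E_1}$, and $W=E_1$. Thus the pair acts irreducibly on $E_1$. Choose $O|_{E_2}$ in the same way.

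The two irreducible actions are inequivalent, because the multiplicities of $H'$ differ. A symmetric matrix commuting with the pair therefore has zero off-diagonal block. Its eigenspaces in $E_i$ are invariant, so it is scalar on each $E_i$. ∎

## Appendix E. Proof of Lemma 4.3

Let $p_L(\Sigma,X)$ be the $L$-step transition density on $P_3$ whose one-step density is proportional to $e^{-3bd^2/2}$. We first show that the midpoint of a long bridge is nearly of rank one.

**Lemma E.1.** *Let $\Xi_L$ have density proportional to $p_L(I,\cdot)^2$. The ratio of its second eigenvalue to its largest tends to $0$ in probability as $L\to\infty$.*

**Proof.** We use the spherical Plancherel theorem on $P_3$ [12, 18]. The transform $\hat f$ of an $O(3)$-invariant function $f$ is the Euclidean Fourier transform of its Abel transform, and it turns convolutions into products. There is a measure $\sigma$ of full support such that
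$$\|f\|_2^2=\int|\hat f|^2\,d\sigma,\qquad\|\nabla f\|_2^2=\int\big(|\xi|^2+\tfrac12\big)|\hat f(\xi)|^2\,d\sigma(\xi).$$
Here $\frac12=\kappa^2/4$ is the bottom of the spectrum of the Laplacian.

The Abel transform of $p_1(I,\cdot)$ is positive and integrable. So $|\hat p_1|$ is continuous, vanishes at infinity, and attains its maximum only at $0$. Also $\nabla p_1\in L^2$. Since $\hat p_L=\hat p_1^{\,L}$, the normalized functions $f_L=p_L(I,\cdot)/\|p_L(I,\cdot)\|_2$ satisfy
$$\|\nabla f_L\|_2^2\to\tfrac12.$$

We now use a refinement of McKean's inequality [15]. Let $H_Q=Q\operatorname{diag}(1,0,-1)Q^t$, with $Q$ Haar distributed on $O(3)$. By (2.1), the matrix
$$N_Q(X)=X^{-1/2}\,\nabla\beta_{H_Q}(X)\,X^{-1/2}$$
equals $-I$ plus the orthogonal projectors onto $X^{1/2}Q\operatorname{span}(e_2,e_3)$ and onto $X^{1/2}Qe_3$. Its eigenvalues are $1,0,-1$.

By (2.3), the Laplacian of $\beta_{H_Q}$ at $I$ is $\frac12(1+2+1)=2$. It is $2$ everywhere, because the triangular group in the basis $Q$ acts transitively and changes $\beta_{H_Q}$ by constants. Thus the bounded vector field $V=\mathbb E_Q\nabla\beta_{H_Q}$ has divergence $2$, and
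$$2=\int f_L^2\operatorname{div}V=-2\int f_L\langle\nabla f_L,V\rangle\le2\,\|\nabla f_L\|_2\,\|f_LV\|_2 .$$
We have $|V|^2=2-\operatorname{Var}_QN_Q$, where the variance is taken in the Frobenius norm. Hence $\mathbb E\operatorname{Var}_QN_Q(\Xi_L)\to0$.

The projector onto $X^{1/2}Qe_3$ is $(N_Q^2+N_Q)/2$, so its variance at $X=\Xi_L$ also tends to $0$ in mean. This variance depends only on $\Theta=X/\lambda_{\max}(X)$. It extends continuously to the compact set $\{\Theta\succeq0:\lambda_{\max}(\Theta)=1\}$, where it vanishes only at matrices of rank one. The lemma follows. ∎

**Proof of part 1.** This part holds for all values of the parameters. The function $w_\varphi$ is bounded, and $q_\varphi\le Cp_L$. So $F_0(y,y)$ is bounded, which gives the first inequality.

Since $\operatorname{tr}G=0$, every weight in $F_0$ factors along the product (G4). The determinant factor is a centered scalar Gaussian chain. Therefore
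$$F_0(y,y')=e^{-\alpha(s^2+s'^2)-\alpha'(s-s')^2}\,F_1(y_2-y_1,\ y_2'-y_1'),\tag{E.1}$$
where $s=2y_1+y_2$, $s'=2y_1'+y_2'$, $\alpha,\alpha'>0$, and $F_1$ is a positive semidefinite kernel. The second inequality follows from the Cauchy–Schwarz inequality for $F_1$, because $y\mapsto(2y_1+y_2,\ y_1+2y_2)$ is invertible.

**Proof of part 2.** By (E.1), the maximum of $F(y,y)$ on the line $y_1=y_2$ is attained at $0$. It suffices to find $y=(-\tau/2,\tau/2)$ with $F(y,y)>F(0,0)$. We choose the parameters in order.

*Choice of $u$ and $\tau$.* If $\theta$ is uniform on the sphere $S^2$, then $\theta_3$ is uniform on $[-1,1]$. For $v\ge0$ and $s=\sqrt{1+v}$,
$$\chi(v):=\mathbb E\log|v\theta_3^2-\theta_1^2-\theta_2^2|=\int_0^1\log|1-s^2z^2|\,dz=\frac{(s+1)\log(s+1)+(s-1)\log(s-1)}s-2 .$$
This function is continuous on $[0,\infty)$, and
$$\chi(0)=\log4-2>-0.62,\qquad\chi(9/16)<-0.81.$$
Define $\tau$ by $ue^\tau=9/16$. As $u\to0$, both $\chi(u)$ and $\chi(ue^{-\tau})$ tend to $\chi(0)$. So we can fix $u>0$ with
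$$\chi(ue^\tau)+\chi(ue^{-\tau})-2\chi(u)<0.\tag{E.2}$$

*Choice of $L$.* Write $y\cdot X=\Sigma_y^{1/2}X\Sigma_y^{1/2}$ and $\Theta_L=\Xi_L/\lambda_{\max}(\Xi_L)$. The function $\Phi$ is homogeneous, and $\det\Sigma_y\det\Sigma_{\bar y}=1$. Hence
$$\delta_L:=\mathbb E\big[\psi(y\cdot\Xi_L)+\psi(\bar y\cdot\Xi_L)-2\psi(\Xi_L)\big]=\mathbb E\log\frac{\Phi(y\cdot\Theta_L)\,\Phi(\bar y\cdot\Theta_L)}{\Phi(\Theta_L)^2}.$$

The eigenframe of $\Theta_L$ can be taken Haar distributed and independent of the eigenvalues. If $\theta$ is its top eigenvector, then $\theta\theta^t\preceq\Theta_L\preceq I$. Since $\Phi$ is monotone, each of the three logarithms lies between a constant and its value at $\theta\theta^t$, which is integrable. Lemma E.1, dominated convergence and (4.4) give
$$\delta_L\to2\big[\chi(ue^\tau)+\chi(ue^{-\tau})-2\chi(u)\big].$$
By (E.2), we can fix $L$ with $\delta_L<0$.

*Choice of $\varepsilon$.* Let
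$$\mathcal R(\varepsilon)=\frac{\mathbb Ee^{-\varepsilon\psi(y\cdot\Xi_L)}\;\mathbb Ee^{-\varepsilon\psi(\bar y\cdot\Xi_L)}}{\big(\mathbb Ee^{-\varepsilon\psi(\Xi_L)}\big)^2}.$$
The function $\psi$ is Lipschitz, and $d(\Xi_L,I)$ has all exponential moments. So $\mathcal R$ is differentiable, with $\mathcal R(0)=1$ and $\mathcal R'(0)=-\delta_L>0$. Fix $\varepsilon>0$ with $\mathcal R(\varepsilon)>1$.

*Choice of $\varphi_0$.* As $\varphi\to\infty$, the kernel $q_\varphi$ increases to a constant multiple of $p_L$. By (2.2) with $\rho=\varepsilon\varphi^2$, we have $w_\varphi\to e^{-\varepsilon\psi}$ pointwise. The triangle inequality gives $w_\varphi(X)\le e^{Cd(X,I)}$, with $C$ independent of $\varphi$. By dominated convergence and invariance,
$$F(y,y)/F(0,0)\to\mathcal R(\varepsilon)>1 .$$
So the ratio exceeds $1$ for all sufficiently large $\varphi$. ∎

## Appendix F. Proof of Theorem 3.4

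Fix the parameters of Lemma 4.3 and $\varphi\ge\varphi_0$, and rescale $F$ so that $\max_yF(y,y)=1$. We first take $n=18m$ with $m$ large.

**Step 1: two nearly equal eigenvalues.** This is a standard double well estimate for a transfer operator; compare [11]. Let $\mathcal K$ be the operator on $L^2(\mathbb R^2)$ with kernel $F^m$. It is Hilbert–Schmidt, and it is positive semidefinite by the Schur product theorem. It commutes with the reflection $y\mapsto\bar y$, and "even" and "odd" will refer to this reflection.

The kernel is positive, so the top eigenvalue $\mu_0$ is simple, with a positive and hence even unit eigenfunction $f_0$. Let $\mu_1$ be the top eigenvalue on odd functions.

Let $\Omega=\{(y,y'):(y_2-y_1)(y_2'-y_1')\le0\}$. By Lemma 4.3, $F\le1$ and $F$ vanishes at infinity. Moreover, $F(y,y')=1$ forces $y=y'$ and $y_1\ne y_2$. Hence $\vartheta:=\sup_\Omega F<1$. Testing with the odd function $f_0\operatorname{sign}(y_2-y_1)$ gives
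$$\mu_1\ge\mu_0-2\iint_\Omega F^mf_0(y)f_0(y')\,dy\,dy'\ge\mu_0-2\vartheta^{m-1}\|F\|_{L^2}.$$

Choose a small ball $B$ around a maximizer of $F(y,y)$ such that $F\ge\sqrt\vartheta$ on $B\times B$. Testing with its indicator gives $\mu_0\ge|B|\,\vartheta^{m/2}$. Therefore
$$\mu_1/\mu_0\ge1-C\vartheta^{m/2},\tag{F.1}$$
where $C$ and $\vartheta$ do not depend on $m$.

**Step 2: the filter retains the odd component.** Let $T=2LJ+1$ with $J\ge1$. Use (4.3) for $k\le T$ and the matrices $Z_k$ of Section 4.2, and start from $x=\Lambda(y)$. After conjugation by $O^{-J}$, the last state ranges over $S(H,0)\cong P_3^{6m}$. By Theorem 4.1, its limiting density is proportional to $\Gamma k_J^y$, where
$$k_J^y=\mathcal K^{J-1}\big(F(y,\cdot)^m\big),$$
$$(\Gamma f)(X)=e^{-ad^2(X,I)/2}\int f(y')\,e^{-9ma|y'|^2/4}\,e^{-bd^2(\Lambda(y'),X)/2}\,dy'.$$

The operator $\Gamma:L^2(\mathbb R^2)\to L^1(S(H,0))$ is bounded and does not depend on $J$. It has two further properties.

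- It is injective. Indeed, $\Gamma f$ is continuous, and on $\Lambda(\mathbb R^2)$ it is a positive function times a Euclidean Gaussian convolution of $fe^{-9ma|\cdot|^2/4}$.
- If $f$ is odd, then $\int\Gamma f=0$. Indeed, exchanging the summands $l$ and $l+m$ is an isometry of $S(H,0)$ that fixes $I$ and maps $\Lambda(y')$ to $\Lambda(\bar y')$.

Split $k_J^y=k_J^++k_J^-$ into its even and odd parts, so that $k_J^{\bar y}=k_J^+-k_J^-$. The limiting filters started from $\Lambda(y)$ and $\Lambda(\bar y)$ have the same normalizing constant. Their total variation distance is
$$\|\Gamma k_J^-\|_1\Big/\int\Gamma k_J^+ .$$

Choose $y$ at which some odd eigenfunction with eigenvalue $\mu_1$ is nonzero. Then $\mu_1^{-J}k_J^-$ converges in $L^2$ to a nonzero limit, while $\|k_J^+\|_2=O(\mu_0^J)$. Since $\Gamma$ is bounded and injective, the distance is at least $c_m(\mu_1/\mu_0)^J$ for all large $J$, where $c_m>0$.

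**Step 3: conclusion.** The data (4.1) are the same for both initial states. Total variation is unchanged by the change of coordinates $X_T\mapsto\tilde X_T$, and it is lower semicontinuous under weak convergence. Letting $R\to\infty$ in (2.5), for each large $J$, gives
$$\big(1+d(\Lambda(y),\Lambda(\bar y))\big)\,\Delta_{2LJ+1}\ge c_m(\mu_1/\mu_0)^J.$$
By (F.1),
$$\gamma(18m,\omega,\varphi)\le\frac1{2L}\log\frac{\mu_0}{\mu_1}\le C'\vartheta^{m/2}.$$

If $n=18m+p$ with $0<p<18$, append $p$ coordinates. On these let every $H_k$ with $k\le T$ equal $\operatorname{diag}(-1,\dots,-p)$, and let the $Z_k$ and both initial states equal the identity. In the limit (4.2) the new coordinates form independent scalar chains, with the same law for both initial states. The same bound therefore holds.

The finitely many remaining values of $n$ are covered by part 1 of Theorem 3.3, after enlarging $C$. ∎
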